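# A variance floor for SGD minibatches drawn from saturated orthogonal polynomial kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bardenet, Ghosh and Lin draw minibatches of size $p$ from $N$ data points in dimension $d$ by restricting an orthogonal polynomial kernel to the data and rounding its spectrum. Their gradient estimator is designed to have variance of order $p^{-1-1/d}$. We ask whether larger minibatches keep reducing this variance, and show that they do not. For data on a box and $1\ll p\ll N$, the rate holds if and only if $p=O(N^{d/(d+1)})$. Beyond that threshold, the variance is asymptotically $\big((2/3)^d-(1/2)^d\big)/N$ times the mean squared gradient, whatever the value of $p$. A floor of order $1/N$ persists on general supports. We also compute the floor for every projection kernel whose diagonal is of order $p$. For kernels with constant diagonal and a constant gradient, it vanishes only for stratified sampling. Earlier analyses bounded the cost of discretization by $N^{-1/2}$. Finally, a different weighting of the data removes the floor for all $p\le N$.

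## 1 Introduction

Stochastic gradient descent (SGD) minimizes an average of $N$ losses $\mathcal L(z_i,\theta)$ without evaluating all of their gradients. At each step it draws a minibatch $A\subset[N]$ and uses the unbiased estimator

$$\sum_{i\in A}\frac{\nabla_\theta\mathcal L(z_i,\theta)}{N\pi_i},\qquad \pi_i=\mathbb P(i\in A\mid\text{data}).\tag{1}$$

Under uniform sampling of $p\ll N$ items, the variance of (1) is of order $1/p$.

Bardenet, Ghosh and Lin [1] draw $A$ from a determinantal point process (DPP). They reweight the kernel of a continuous orthogonal polynomial ensemble (OPE), restrict it to the data, and saturate its spectrum. Their appendix indicates a variance bound $O_P(p^{-1-1/d})+O_P(N^{-1/2})$, and leaves the relative size of $p$ and $N$ for future work. That bound gives the fast rate for $p\lesssim N^{d/(2d+2)}$. Is the remainder an artefact of the analysis, or does the estimator really stop improving while $p$ is still a vanishing fraction of $N$?

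We show that it stops improving, and determine where and at what level. On a box, the fast rate holds up to $p\asymp N^{d/(d+1)}$, the square of the previous range. After that the variance stays at an explicit multiple of $1/N$ (Theorem 1). A floor of the same order occurs on general supports (Theorem 2), and its value can be computed for kernels unrelated to polynomials (Theorem 3). Equalizing the inclusion probabilities removes it (Proposition 4).

The floor comes from the weights $1/\pi_i$. They inherit the sampling noise of the dataset at the scale of the spacing between minibatch points, where repulsion does not suppress it. The main difficulty is that the polynomial kernel reaches order $p^2\gg N$ throughout this regime, so the usual concentration bounds for the empirical Gram matrix do not apply. We use instead a lower bound on each $\pi_i$, together with the fact that the $\pi_i$ sum to $p$.

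**Notation.** The data $\mathfrak D=(z_1,\dots,z_N)$ are i.i.d. with law $\gamma$ and empirical measure $\hat\gamma_N$. We also write $\gamma$ for the density. The function $F$ is a fixed linear functional of $\nabla_\theta\mathcal L(\cdot,\theta)$. Limits are taken as

$$p\to\infty,\qquad \lambda:=N/p\to\infty .$$

The positive constants $c,C$ do not depend on $N$ or $p$. Matrix norms are Hilbert–Schmidt unless marked otherwise. A function is identified with its vector of values on $\mathfrak D$, and with the corresponding diagonal matrix.

## 2 Background and relevant literature

**SGD and the Poissonian benchmark.** For smooth, strongly convex objectives and stepsizes $t^{-\alpha}$ with $0<\alpha<1$, the leading term in the error bound of [2] is proportional to $\sigma^2/t^\alpha$. Here $\sigma^2$ is the variance of the gradient estimator at the optimum. At a fixed budget $tp$, one therefore wants $p^\alpha\sigma^2$ to be small. Including each item independently with probability $p/N$ gives a variance equivalent to $p^{-1}\int F^2d\gamma$.

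**From continuous to discrete DPPs.** DPP minibatches were proposed in [3]. The rate $p^{-1-1/d}$ for continuous OPEs is due to Bardenet and Hardy [4]. Discrete OPEs are used for coresets in [5, 6], and their convergence to continuous ones is studied in [7].

The closest work is that of Tran, Gupta, Bardenet and Ghosh [8]. They discretize an arbitrary projection kernel as in Section 3.1, and compare the discrete and continuous variances of a deterministic test function up to a factor $2$ and an additive error. In our normalization, that error is of order $N^{-1/2}$ when the kernel diagonal is of order $p$. Their guarantee for the data-dependent weights in (1) concerns the Haar kernel, whose continuous DPP is stratified sampling. Section 5 shows that this kernel is exceptional.

**Polynomials on discrete sets.** Least squares with $m$ Legendre polynomials is stable from about $m^2$ uniform random nodes, up to logarithms [9]. With fewer nodes, discrete orthogonal polynomials behave differently near the endpoints [10]. We borrow three ideas to work in this regime. Reproducing kernels are compared through their diagonals, as in Lubinsky [11]. Large leverage scores are reduced by downweighting, as in [12]. Our downweighting uses polynomials with zeros of high order, in the spirit of Lorentz [13].

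## 3 DPPs, and two gradient estimators

### 3.1 Projection DPPs on a dataset

An orthogonal projection $P$ on $\mathbb R^N$ defines a DPP $A$ with $\pi_i=P_{ii}$; see [14]. For $g\in\mathbb R^N$, the variance of $\sum_{i\in A}g_i$ is

$$\mathcal E_P(g)=\frac12\sum_{i,j}P_{ij}^2(g_i-g_j)^2=\|(I-P)gP\|^2\le\sum_i\pi_ig_i^2.\tag{2}$$

In particular, $\mathcal E_P^{1/2}$ is a seminorm.

Let $V$ be a $p$-dimensional space of real functions in $L^2(\mathcal X,\gamma)$, with reproducing kernel $K$ and diagonal $\kappa(x)=K(x,x)$. Linear statistics of the continuous DPP with kernel $K$ have variance

$$\mathcal E_K(f)=\frac12\iint K(x,y)^2\big(f(x)-f(y)\big)^2d\gamma(x)\,d\gamma(y)\le\int\kappa f^2d\gamma.$$

The *discretization* of $V$ is the projection $P$ onto $\{f|_{\mathfrak D}:f\in V\}$. It satisfies

$$\pi_i=\max\Big\{f(z_i)^2:\ f\in V,\ \sum_jf(z_j)^2\le1\Big\},\qquad\sum_i\pi_i\le p.\tag{3}$$

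The associated estimator is $\Xi_V=\sum_{i\in A}F(z_i)/(N\pi_i)$.

### 3.2 The first estimator: a saturated OPE kernel

Order the monomials as in [1, 4], first by largest exponent and then lexicographically. Let $\Pi$ be the span of the first $p$ of them. Put $m=\lfloor p^{1/d}\rfloor$, and let $\mathcal P_m$ be the polynomials of degree less than $m$ in each variable. We only use that $\mathcal P_m\subset\Pi\subset\mathcal P_{m+1}$.

Let $K_q$ be the reproducing kernel of $\Pi$ for a reference density $q$ on $[-1,1]^d$, and let

$$\tilde\gamma(z)=\frac1{Nh^d}\sum_ik\Big(\frac{z-z_i}h\Big),\qquad u=q/\tilde\gamma.$$

The construction of [1] takes the matrix $\big(\sqrt{u(z_i)}K_q(z_i,z_j)\sqrt{u(z_j)}\big)$, sets its $p$ largest eigenvalues to one, and sets the rest to zero. This matrix has rank $p$ almost surely, so the result is the discretization of $\sqrt u\,\Pi$; compare [8]. The estimator of [1] is thus

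$$\Xi_{\rm DPP}=\Xi_{\sqrt u\,\Pi}.$$

### 3.3 The second estimator: equalize the inclusion probabilities

Let $v_i\in\mathbb R^p$ list the first $p$ monomials at $z_i$. Suppose that any $p$ of these vectors are linearly independent, which holds almost surely if $\gamma$ has a density. Forster's theorem [15], see also Barthe [16], then gives an invertible matrix $T$ with

$$\sum_i\frac{(Tv_i)(Tv_i)^\top}{|Tv_i|^2}=\frac Np\,I.$$

Take $u(z_i)=|Tv_i|^{-2}$ in Section 3.2. The resulting projection has entries

$$P_{ij}=\frac pN\,\frac{\langle Tv_i,Tv_j\rangle}{|Tv_i|\,|Tv_j|},$$

so $\pi_i=p/N$. The estimator is the plain mean $\Xi_{\rm eq}=p^{-1}\sum_{i\in A}F(z_i)$.

**On the computational cost of $\Xi_{\rm eq}$.** The vector $(\log u(z_i))_i$ minimizes the convex function $t\mapsto\log\det\sum_ie^{t_i}v_iv_i^\top-\frac pN\sum_it_i$. Its gradient costs $O(Np^2)$ operations. This minimization is done once, and sampling then costs the same as for $\Xi_{\rm DPP}$.

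## 4 Analysis of the fluctuations

Both estimators are unbiased given $\mathfrak D$, so it remains to study their variances.

### 4.1 Regularity assumptions

For $\Xi_{\rm DPP}$ we assume the following.

- The support $\mathcal D\subset[-1,1]^d$ of $\gamma$ is the closure of its interior. Every ball of radius $r\le1$ centred in $\mathcal D$ meets $\mathcal D$ in volume at least $cr^d$.
- The functions $\gamma,q,F$ are Lipschitz on $\mathcal D$, and $\gamma,q$ are positive there.
- The smoothing kernel $k\ge0$ is $C^2$ with compact support, and $k(0)>0$.
- The bandwidth is deterministic, with $(\log N/N)^{1/(d+2)}\le h\le1$.

The usual bandwidth $N^{-1/(d+4)}$ is allowed, and no boundary correction is needed. Theorems 1 and 2 also hold, with the same proofs, for the oracle weight $u=q/\gamma$ and for $u=1$.

### 4.2 The variance floor

Put $c_d=(2/3)^d-(1/2)^d$.

**Theorem 1.** *If $\mathcal D$ is a product of intervals, then*

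$$\operatorname{Var}[\Xi_{\rm DPP}\mid\mathfrak D]^{1/2}=\Big(\frac{c_d}N\int F^2d\gamma\Big)^{1/2}+o_P(N^{-1/2})+O_P\big(p^{-\frac12-\frac1{2d}}\big).$$

*Hence, for $F\not\equiv0$, the variance is $O_P(p^{-1-1/d})$ if and only if $p=O(N^{d/(d+1)})$. If $p/N^{d/(d+1)}\to\infty$, then*

$$N\operatorname{Var}[\Xi_{\rm DPP}\mid\mathfrak D]\longrightarrow c_d\int F^2d\gamma\quad\text{in probability.}$$

The limit does not depend on $q$, on $h$, or on how fast $p$ grows. The DPP still beats the Poissonian benchmark. Beyond the threshold, however, the criterion $p^\alpha\sigma^2$ of Section 2 grows like $p^\alpha/N$.

*Proof sketch.* Take $V=\gamma^{-1/2}\mathcal P_m$, and consider the local excess of data

$$\xi(x)=\frac1{N\kappa(x)}\sum_jK(x,z_j)^2-1.\tag{4}$$

Testing (3) with $K(z_i,\cdot)$ gives $1/(N\pi_i)\le(1+\xi(z_i))/\kappa(z_i)$. Because the $\pi_i$ sum to $p$, this is nearly an equality for most $i$. The field $\xi$ has size $\sqrt{p/N}$ and varies at scale $p^{-1/d}$. It therefore adds a variance of order $p^{-1}\cdot p/N$, and the sine kernel gives the constant. The complete proof is in Appendices S1–S3.

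**Theorem 2.** *Let $\mathcal D$ be any support as in Section 4.1. Suppose that $F\not\equiv0$ and $p/N^{d/(d+1)}\to\infty$. For every $\epsilon>0$ there is $c>0$ such that, for all large $N$,*

$$\mathbb P\big(\operatorname{Var}[\Xi_{\rm DPP}\mid\mathfrak D]\ge c/N\big)\ge1-\epsilon.$$

The proof is in Appendix S4.

### 4.3 Other projection kernels

For $V$ as in Section 3.1, define

$$\Gamma_K(F)=\int\mathcal E_K\Big(F\,\frac{K(\cdot,z)^2}{\kappa^2}\Big)\,d\gamma(z).$$

**Theorem 3.** *Let $(\mathcal X,\gamma)$ be any probability space, let $F$ be bounded, and suppose that $p/C\le\kappa\le Cp$. Then*

$$\operatorname{Var}[\Xi_V\mid\mathfrak D]^{1/2}=\big(\Gamma_K(F)/N\big)^{1/2}+o_P(N^{-1/2})+O_P\big(\mathcal E_K(F/\kappa)^{1/2}\big).$$

Here $\mathcal E_K(F/\kappa)$ is the variance of the continuous estimator. The proof is in Appendix S2.

### 4.4 Removing the floor

**Proposition 4.** *For every $p\le N$ and every dataset in $[-1,1]^d$ satisfying the independence condition of Section 3.3,*

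$$\operatorname{Var}[\Xi_{\rm eq}\mid\mathfrak D]\le C_d\operatorname{Lip}(F)^2\,p^{-1-1/d}.$$

*Proof.* Let $P$ discretize $\sqrt u\,\Pi$, for any positive $u$. Multiplication by $x_j$ maps a subspace of $\mathcal P_m$ of dimension $(m-1)m^{d-1}$ into $\Pi$. So $(I-P)x_jP$ has rank at most $p-(m-1)m^{d-1}\le C_dp^{1-1/d}$. Its operator norm is at most $1$. By (2), every Lipschitz $f$ satisfies

$$\mathcal E_P(f)\le\operatorname{Lip}(f)^2\sum_j\mathcal E_P(x_j)\le C_d\operatorname{Lip}(f)^2p^{1-1/d}.\tag{5}$$

Take $f=F/p$. ∎

## 5 Examples

**Kernels with constant diagonal.** Let $\kappa\equiv p$ and $F\equiv1$. The continuous estimator is then exact, so all of the variance comes from discretization. The Markov operator $M$ with kernel $K(x,y)^2/p$ is positive semidefinite and has trace $p$. Since $\mathcal E_K(f)=p\langle f,(I-M)f\rangle$, Theorem 3 reads

$$N\operatorname{Var}[\Xi_V\mid\mathfrak D]=\Gamma_K(1)+o_P(1),\qquad\Gamma_K(1)=\frac1p\operatorname{tr}(M^2-M^3)\in\Big[0,\frac14\Big].$$

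This vanishes exactly when $M$ is a projection, necessarily of rank $p$. A symmetric Markov projection is a conditional expectation, here onto a partition into $p$ cells. The number of points in each cell then has variance zero and positive mean, so it equals one. Conversely, one point per cell gives $p$ eigenvalues equal to $1$, and the trace forces the others to vanish. Thus $\Gamma_K(1)=0$ characterizes stratified sampling.

**Trigonometric polynomials.** Take uniform data on the torus and a cube of $m^d$ frequencies, with $m$ odd. The nonzero eigenvalues of $M$ are $\prod_j(1-|n_j|/m)$ for $|n_j|<m$. Therefore

$$\Gamma_K(1)=\Big(\frac23+\frac1{3m^2}\Big)^d-\Big(\frac12+\frac1{2m^2}\Big)^d\longrightarrow c_d.$$

The first values are $c_1=1/6$, $c_2=7/36$ and $c_3=37/216$.

## 6 Discussion

For the saturated OPE kernel on a box, there is no asymptotic benefit in taking $N^{d/(d+1)}\ll p\ll N$. Better density estimation does not help, since the true density gives the same floor. What helps is to control the inclusion probabilities themselves.

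Several questions remain. On general supports we prove only the lower bound. We do not identify the constant in front of $p^{-1-1/d}$, and hence not the exact crossover at $p\asymp N^{d/(d+1)}$. We also leave open the limit when $p/N$ tends to a positive constant, and bandwidths smaller than those of Section 4.1.

# Appendices

Sections, statements and equations in the appendices carry the prefix S.

## S1 Changing the weights

**Lemma S1.** *Let $P$ be a projection on $\mathbb R^N$, let $1/C\le w\le C$, and let $P'$ project onto $w\cdot\operatorname{ran}P$. Then $P'_{ii}\asymp P_{ii}$ and $\|P-P'\|^2\le C'\mathcal E_P(w)$.*

*Proof.* The first claim follows from (3). The two ranks agree, so $\|P-P'\|^2=2\|(I-P)P'\|^2$. Finally $P'=wPw^{-1}P'$, which gives $\|(I-P)P'\|\le C\|(I-P)wP\|$. ∎

We next record what is needed about $\tilde\gamma$. Let $\bar\gamma=\mathbb E\tilde\gamma$. By Section 4.1, $\bar\gamma\asymp1$ on $\mathcal D$ and $\operatorname{Lip}(\bar\gamma)\le C/h$. On any fixed closed box in the interior of $\mathcal D$, $\bar\gamma$ is Lipschitz uniformly in $h$.

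Bernstein's inequality and a union bound over a grid of mesh $N^{-C}$ give, with probability tending to one,

$$\|\tilde\gamma-\bar\gamma\|_\infty\le C\sqrt{\frac{\log N}{Nh^d}},\qquad\|\nabla(\tilde\gamma-\bar\gamma)\|_\infty\le C\sqrt{\frac{\log N}{Nh^{d+2}}}\le C.$$

The first bound is at most $Ch$ and tends to zero. On this event,

$$\bar\gamma/\tilde\gamma\ \text{ is bounded above and below, and is $C$-Lipschitz on }\mathcal D.\tag{S1}$$

If $\mathcal D$ is a box, integration by parts writes $\partial_j\bar\gamma$ as a bounded term plus integrals over the two faces normal to the $j$th axis. These integrals are $O(1/h)$, and they vanish when the distance $\delta_j$ to those faces exceeds $Ch$. On the same event,

$$u\asymp1,\qquad|\partial_ju|\le C\Big(1+\frac h{(h+\delta_j)^2}\Big).\tag{S2}$$

## S2 Fluctuations of the inclusion probabilities

Let $V,K,\kappa,P$ be as in Section 3.1. Put $\rho=\kappa/N$, so that $\int\rho\,d\gamma=1/\lambda$, and put $\Lambda=\min(p,\lambda)$.

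Call a sequence of spaces $V$ *admissible* if there are numbers $\eta\to0$ and $R\ge1$ with $R/\eta=\Lambda^{o(1)}$, sets $U\subset\mathcal X$, and a.e. positive functions $\varphi:\mathcal X\to[0,1]$ with the following properties.

- **(A1)** We have $\kappa\ge p/C$ everywhere, $\kappa\le Rp$ on $U$, and $\eta\kappa^2\ge p^2$ off $U$. Moreover $\eta\int\kappa\min(1,\rho)\,d\gamma=o(p/\lambda)$.
- **(A2)** For every $z$, we have $|K(x,z)|\le C\kappa(x)$ for all $x\in U$, and $\int_UK(x,z)^2d\gamma(x)\le Rp$.
- **(A3)** The kernel diagonal $\kappa_\varphi$ of the space $\varphi V$ is at most $Rp$ everywhere. On $U$, we have $\varphi^2\ge1/2$ and $\kappa_\varphi\le(1+\eta)\varphi^2\kappa$.

A subscript $i$ on a function denotes its value at $z_i$. Let $g_i=F_i/(N\pi_i)$ and $g^0=F/\kappa$.

**Proposition S2.** *For an admissible sequence and bounded $F$,*

$$N\,\mathcal E_P(g-g^0)=\Gamma_K(F1_U)+o_P(1),\qquad\sum_{i:\,\pi_i<\rho_i/2}\frac1{N\pi_i}=o_P(1).$$

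*Proof.* Assume $|F|\le1$. Take $N$ so large that $\eta\le1/6$ and $\rho\le1$ on $U$. With $\xi$ as in (4), set

$$y_i=\sqrt N(g_i-g_i^0)=\frac{F_i}{\sqrt N\rho_i}\Big(\frac{\rho_i}{\pi_i}-1\Big),\qquad\tilde y=\frac{F1_U\,\xi}{\sqrt N\rho}.$$

By (A1), $1/(N\rho^2)$ is at most $C\lambda/p$ everywhere, and at most $\eta\lambda/p$ off $U$.

**Step 1: conservation of mass.** The vector $r_i=(K(z_i,z_j)/N)_j$ lies in the range of $P$. It satisfies $\langle Pe_i,r_i\rangle=\rho_i$ and $|r_i|^2=\rho_i(1+\xi_i)$. Hence

$$\Delta_i:=|Pe_i-r_i|^2=\pi_i-\rho_i+\rho_i\xi_i.$$

The Cauchy–Schwarz inequality, and $t+1/t\ge2$ for the last bound, give

$$(\pi_i-\rho_i)^2\le\pi_i\Delta_i,\qquad0\le\varepsilon_i:=1+\xi_i-\frac{\rho_i}{\pi_i}\le\frac{\Delta_i}{\rho_i}.\tag{S3}$$

We have $\mathbb E[\xi_i\mid z_i]\le\rho_i$ and $\sum_i\pi_i\le p$. So $\Delta:=\sum_{\rho_i\le1}\Delta_i$ satisfies

$$\mathbb E\Delta\le p-\int_{\rho\le1}\kappa(1-\rho)\,d\gamma=\int\kappa\min(1,\rho)\,d\gamma.\tag{S4}$$

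Thus $\eta\Delta=o_P(p/\lambda)$, and in particular $\Delta=o_P(p)$.

For $x\in U$, (A2) shows that $1+\xi(x)$ is a sum of independent terms in $[0,C\rho(x)]$, each with mean $1/N$. Rosenthal's inequality gives $\mathbb E|\xi(x)|^n\le C_n\rho(x)^{n/2}$ for $n\ge2$. Changing one data point changes $\xi(x)$ by at most $C\rho(x)$, so the same bound holds for $\xi_i$ given $z_i\in U$. Consequently

$$\sum_{z_i\in U}\frac{\xi_i^4}{N\rho_i}=O_P(1/\lambda),\qquad\sum_i\rho_i(2+\xi_i)^2\tilde y_i^4=O_P(1/p).\tag{S5}$$

**Step 2: few inclusion probabilities are too large.** Let $v_i$ list an orthonormal basis of $\varphi V$ at $z_i$. Put $G=N^{-1}\sum_iv_iv_i^\top$ and $X_i=v_iv_i^\top-I$. The $X_i$ are independent and centred, with $\|X_i\|_{\rm op}\le Rp$ and $\mathbb EX_i^2\preceq Rp\,I$. Expanding the fourth power and using $|\operatorname{tr}(X_1X_2X_1X_2)|\le\operatorname{tr}(X_1^2X_2^2)$ gives

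$$\mathbb E\operatorname{tr}(G-I)^4\le p(R/\lambda)^3+3p(R/\lambda)^2.\tag{S6}$$

So $G$ has only $o_P(p/\lambda)$ eigenvalues below $1-\eta$.

The discretization of $\varphi V$ has diagonal entries $N^{-1}v_i^\top G^+v_i$, where $G^+$ is the pseudoinverse. By (3) and $\varphi\le1$, these entries are at least $\varphi_i^2\pi_i$. Let $b_i$ be the contribution of the eigenvalues in $(0,1-\eta)$ to the $i$th entry. Then $\sum_ib_i$ is the number of those eigenvalues, and (A3) yields

$$\pi_i\le(1+3\eta)\rho_i+2b_i\qquad(z_i\in U).$$

Let $\mathcal B$ be the set of $i$ with $z_i\in U$ and $\pi_i>(1+6\eta)\rho_i$. Let $\mathcal I$ be the set of the other $i$ with $z_i\in U$. On $\mathcal B$ we have $6\eta\rho_i\le\pi_i-\rho_i\le4b_i$. Therefore

$$\sum_{\mathcal B}(\pi_i-\rho_i)=o_P(p/\lambda),\qquad\sum_{\mathcal B}\rho_i=o_P(p).\tag{S7}$$

**Step 3: linearization.** We claim that

$$\sum_i\pi_i\big(y_i-1_{\mathcal I}(i)\tilde y_i\big)^2=o_P(1).\tag{S8}$$

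Put $t_i=(\pi_i-\rho_i)^2/(N\rho_i^2\pi_i)$, so that $\pi_iy_i^2\le t_i$. There are four cases.

- If $\rho_i>1$, then $t_i\le1/(N\pi_i)\le(1+\xi_i)/(N\rho_i)$. The expected sum is at most $2\gamma(\rho>1)\le2/\lambda$.
- If $\rho_i\le1$ and $z_i\notin U$, then $t_i\le\eta\lambda\Delta_i/p$. The sum is $o_P(1)$ by Step 1.
- If $i\in\mathcal B$, then $t_i\le C\lambda(\pi_i-\rho_i)/p$. The sum is $o_P(1)$ by (S7).
- If $i\in\mathcal I$, then $\pi_i\le2\rho_i$ and $\varepsilon_i\le|\xi_i|+6\eta$. Distinguishing whether $|\xi_i|\le\eta$ gives $\varepsilon_i^2\le7\eta\Delta_i/\rho_i+49\xi_i^4/\eta^2$. Hence
$$\pi_i(y_i-\tilde y_i)^2\le\frac{2\varepsilon_i^2}{N\rho_i}\le C\frac{\eta\lambda\Delta_i}p+C\frac{\xi_i^4}{\eta^2N\rho_i}.$$
The sum is $o_P(1)$ by Step 1.

This proves (S8).

Now suppose $\pi_i<\rho_i/2$. If $z_i\notin U$, use $1/(N\pi_i)\le4t_i$. If $z_i\in U$, then $\xi_i>1$ by (S3), so $1/(N\pi_i)\le2\xi_i^4/(N\rho_i)$. This proves the second assertion of the proposition.

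**Step 4: replacing $P$ by $K/N$.** Define

$$\mathcal Q(a)=\sum_i\rho_ia_i^2-N^{-2}\sum_{i,j}K(z_i,z_j)^2a_ia_j.$$

Take $a=1_{\mathcal I}\tilde y$. Using $|a_ia_j|\le(a_i^2+a_j^2)/2$, (S3) and (S5),

$$|\mathcal E_P(a)-\mathcal Q(a)|\le\sum_ia_i^2\sqrt{\Delta_i}\big(2\sqrt{\pi_i}+|r_i|\big)\le C\Big(\Delta\sum_i\rho_i(2+\xi_i)\tilde y_i^4\Big)^{1/2}=o_P(1).$$

The symmetric bilinear form associated with $\mathcal Q$ has norm at most one for $\|a\|_*^2=\sum_i\rho_i(2+\xi_i)a_i^2$. By Cauchy–Schwarz, (S5) and (S7), we have $\|\tilde y\|_*=O_P(1)$ and $\|1_{\mathcal B}\tilde y\|_*=o_P(1)$. Together with (2) and (S8), this gives

$$\mathcal E_P(y)=\mathcal Q(\tilde y)+o_P(1).$$

**Step 5: replacing sums by integrals.** The first sum in $\mathcal Q(\tilde y)$ is $\int W\,d\hat\gamma_N$, where $W=\kappa\tilde y^2=F^21_U\xi^2/\rho$. Define $W'$ and $\xi'$ by replacing $z_1,z_2$ with independent copies. Then $|W-W'|\le C(|\xi'|+\rho)1_U$.

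For $i=1,2$, the variable $W(z_i)-\int Wd\gamma$ is therefore within $O(\lambda^{-1/2})$ in $L^2$ of $W'(z_i)-\int W'd\gamma$. The latter two variables are orthogonal and bounded in $L^2$. By exchangeability,

$$\mathbb E\Big(\int W\,d(\hat\gamma_N-\gamma)\Big)^2=O(N^{-1}+\lambda^{-1/2}).$$

For the second sum we use an elementary estimate. Let $a(x,z)$ take values in a Euclidean space, and let $S=\iint a\,d(\hat\gamma_N-\gamma)^{\otimes2}$. Centring $a$ in each variable and separating the diagonal terms gives

$$\mathbb ES=\frac1N\Big(\int a(x,x)-\iint a\Big),\qquad\mathbb E\|S-\mathbb ES\|^2\le\frac C{N^2}\iint\|a\|^2+\frac C{N^3}\int\|a(x,x)\|^2,\tag{S9}$$

with all integrals against $\gamma$.

Put $f_z(x)=F(x)1_U(x)K(x,z)^2/\kappa(x)^2$, so that $\tilde y=\sqrt N\int f_z\,d(\hat\gamma_N-\gamma)(z)$. Let $\Phi(x)$ list an orthonormal basis of $V$, and set

$$H_N=\int\tilde y\,\Phi\Phi^\top d\hat\gamma_N,\qquad H=\int\tilde y\,\Phi\Phi^\top d\gamma.$$

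The second sum in $\mathcal Q(\tilde y)$ is $\|H_N\|^2$, and $\|H\|^2\le\int Wd\gamma=O_P(1)$. Apply (S9) to $a(x,z)=\sqrt Nf_z(x)\Phi(x)\Phi(x)^\top$, for which $S=H_N-H$. By (A2), and since $\kappa\le N$ on $U$,

$$\iint\|a\|^2\le CNp,\qquad\int\|a(x,x)\|^2\le N^2p,\qquad\Big\|\int a(x,x)\Big\|^2\le Np.$$

Hence $\mathbb E\|H_N-H\|^2\le C/\lambda$. We conclude that

$$\mathcal Q(\tilde y)=\int Wd\gamma-\|H\|^2+o_P(1)=\mathcal E_K(\tilde y)+o_P(1).$$

**Step 6: concentration.** Let $\alpha(z,z')=\mathcal E_K(f_z,f_{z'})$, using the bilinear form. Then $\mathcal E_K(\tilde y)$ is the statistic $S$ of (S9) with $a=N\alpha$. Its mean is

$$\Gamma_K(F1_U)-\mathcal E_K(F1_U/\kappa)=\Gamma_K(F1_U)+O(1/p).$$

By (A2), $\alpha(z,z)\le C\int_UK(x,z)^2\kappa(x)^{-1}d\gamma(x)$. This is at most $CR$, and its integral in $z$ is at most $C$. For $\psi\in L^2(\gamma)$, Cauchy–Schwarz gives

$$\mathcal E_K\Big(\int f_z\psi(z)\,d\gamma(z)\Big)\le\int_U\int\frac{K(x,z)^2}{\kappa(x)^2}\psi(z)^2d\gamma(z)\,d\gamma(x)\le\frac{CR}p\|\psi\|_2^2.$$

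So the positive operator with kernel $\alpha$ has trace at most $C$ and norm at most $CR/p$. It follows that $\iint\alpha^2\le CR/p$. By (S9), $\mathcal E_K(\tilde y)$ has variance $O(R/p)=o(1)$. ∎

**Proof of Theorem 3.** The sequence is admissible with $U=\mathcal X$, $\varphi=1$, $R=C$ and $\eta=1/\log\Lambda$. By Proposition S2 and the triangle inequality for $\mathcal E_P^{1/2}$, it remains to bound $\mathcal E_P(g^0)$.

Choose an orthonormal basis $(\phi_n)$ of $V$ that diagonalizes $G$, with eigenvalues $\mu_n$. The vectors $\phi_n|_{\mathfrak D}/\sqrt{N\mu_n}$ with $\mu_n>0$ form an orthonormal basis of $\operatorname{ran}P$. Let $\psi_n$ be $g^0\phi_n$ minus its projection onto $V$ in $L^2(\gamma)$. Since $I-P$ annihilates $V|_{\mathfrak D}$,

$$\mathcal E_P(g^0)\le2\int\sum_n\psi_n^2\,d\hat\gamma_N+\|g^0\|_\infty^2\,\#\{n:\mu_n<1/2\}.$$

The function $\sum_n\psi_n^2$ does not depend on the basis, and its integral against $\gamma$ is $\mathcal E_K(g^0)$. So the first term is $O_P(\mathcal E_K(g^0))$. By (S6), the second is $O_P(1/(N\lambda))$. ∎

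## S3 Proof of Theorem 1

Rescale each coordinate so that $\mathcal D=[-1,1]^d$. This preserves the spaces $\mathcal P_m$. Let $V=\gamma^{-1/2}\mathcal P_m$, with discretization $P$. Until Section S3.4 we write $p$ for $m^d$, which changes $p$ by a factor $1+o(1)$. We have

$$K(x,y)=\frac{\prod_jL_m(x_j,y_j)}{\sqrt{\gamma(x)\gamma(y)}},$$

where $L_m$ is the Legendre kernel for degrees below $m$.

Put $\omega(t)=\sqrt{1-t^2}+1/m$. We use three classical facts [11, 17, 18].

1. $L_m(t,t)\asymp m/\omega(t)$ on $[-1,1]$.
2. The square of an orthonormal Legendre polynomial of degree at most $2m$ is at most $C/\omega$.
3. For fixed $|t|<1$ and $\sigma=\pi\sqrt{1-t^2}/m$,
$$\sigma L_m(t+a\sigma,t+b\sigma)\to\frac{\sin\pi(a-b)}{\pi(a-b)}.$$

The first two facts and the Christoffel–Darboux formula give, for $l\le m$,

$$L_m(t,t')^2\le\frac C{(t-t')^2\omega(t)\omega(t')},\qquad L_{m+l}(t,t)\le\Big(1+\frac{Cl}m\Big)L_m(t,t).\tag{S10}$$

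### S3.1 Admissibility

Let $s=(\log\Lambda)^{-d-1}$ and $U=[-1+s,1-s]^d$. Take $\eta=C's$ and $R=C's^{-2d}$, with $C'$ large. Note that $m$ eventually exceeds any fixed power of $1/s$.

**(A1).** The pointwise bounds follow from $\kappa\asymp p/\prod_j\omega(x_j)$. The substitution $t=\cos\vartheta$ gives

$$\int\kappa\min(1,\rho)\,d\gamma\le\frac{Cp}\lambda\Big(\int_{-1}^1\frac{\min(\lambda,1/\omega)}\omega\,dt\Big)^d\le\frac{Cp}\lambda(\log\Lambda)^d,$$

and $\eta(\log\Lambda)^d\to0$.

**(A2).** It suffices to treat one coordinate. Let $|t|\le1-s$. If $|t-t'|\le s/2$, then $\omega(t')\asymp\omega(t)$, and Cauchy–Schwarz gives $|L_m(t,t')|\le CL_m(t,t)$. Otherwise (S10) gives

$$L_m(t,t')^2\le\frac{Cm}{s^2\omega(t)}\le L_m(t,t)^2.$$

Next, $\int_{|t|\le1-s}L_m(t,t')^2dt\le Cm/s^2$ for every $t'$. For $|t'|\le1-s/2$, the integral is at most $L_m(t',t')$. For the other $t'$, integrate the first inequality of the last display.

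**(A3).** Let $l=\lceil sm\rceil$ and $\nu=\lfloor sl/4\rfloor$, and define

$$\varphi_1(t)=\mathbb P\Big(\nu\le\operatorname{Bin}\big(l,\tfrac{1+t}2\big)\le l-\nu\Big),\qquad\varphi(x)=\prod_j\varphi_1(x_j).$$

The polynomial $\varphi_1$ has degree at most $l$ and vanishes to order at least $\nu$ at $\pm1$. By Chebyshev's inequality, $1-\varphi_1(t)\le4/(ls^2)\le s$ for $|t|\le1-s$.

Let $\psi$ be $\varphi_1$ times a polynomial of degree below $m$, normalized by $\int\psi^2dt=1$. By (S10),

$$\psi(t)^2\le(1+Cs)L_m(t,t).\tag{S11}$$

The Markov brothers' inequality gives $\|\psi^{(\nu)}\|_\infty\le(2m)^{2\nu}\|\psi\|_\infty/\nu!$. Taylor's formula at the nearer endpoint then yields

$$|\psi(t)|\le\big(4e^2m^2(1-|t|)/\nu^2\big)^\nu\,\|\psi\|_\infty.$$

So $|\psi|$ attains its maximum at a point with $1-|t|\ge\nu^2/(2em)^2\ge cs^4$. Applying (S11) there gives $\|\psi\|_\infty^2\le Cm/s^2$.

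The kernel of a tensor product space is the product of the kernels. Hence $\kappa_\varphi\le(1+Cs)\kappa$ and $\kappa_\varphi\le Cps^{-2d}$. Since $\varphi^2\ge1-Cs$ on $U$, this proves (A3).

### S3.2 The constant

Let $M(x,dy)=K(x,y)^2d\gamma(y)/\kappa(x)$, a probability measure. With $f_z$ as in Step 5,

$$\Gamma_K(F1_U)=\int_UF(x)\iint\big(f_z(x)-f_z(y)\big)M(x,dy)\,M(x,dz)\,d\gamma(x).$$

The functions $f_z$ are uniformly bounded by (A2).

Fix an interior point $x$, and rescale $y$ and $z$ around $x$ to variables $a$ and $b$ as in fact 3. Let $\mathsf S(a)=\prod_j\sin(\pi a_j)/(\pi a_j)$. The density of $M(x,\cdot)$ converges pointwise to the probability density $\mathsf S^2$, hence in $L^1$ by Scheffé's lemma. Also $f_z(y)\to F(x)\mathsf S(a-b)^2$. The inner double integral therefore tends to $F(x)$ times

$$\int\mathsf S^4-\iint\mathsf S(a)^2\mathsf S(b)^2\mathsf S(a-b)^2\,da\,db.$$

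The Fourier transform of $\mathsf S^2$ is $\prod_j(1-|\zeta_j|)_+$. By Plancherel's theorem, the two integrals are $(2/3)^d$ and $(1/2)^d$. Dominated convergence and Proposition S2 give

$$N\mathcal E_P(g-g^0)\longrightarrow c_d\int F^2d\gamma\quad\text{in probability.}\tag{S12}$$

### S3.3 The smooth part

**Lemma S3.** *Let $\delta_j=1-|x_j|$ and $h>0$. Let $f$ be Lipschitz on the cube, with $|\partial_jf|\le\delta_j^{-1/2}+h/(h+\delta_j)^2$ for all $j$. Then $\mathcal E_P(f)\le C_dm^{d-1}$ for every dataset.*

*Proof.* For $a>0$, let $t_a=a/(a+1\pm x_j)$. Multiplication by $t_a$ maps the polynomials of $\mathcal P_m$ divisible by $a+1\pm x_j$ into $\mathcal P_m$. So $(I-P)t_aP$ has rank at most $m^{d-1}$. Its operator norm is at most half the oscillation of $t_a$. Thus

$$\mathcal E_P(t_a)^{1/2}\le m^{(d-1)/2}/(a+2).$$

Since $\sqrt{1\pm x_j}=\pi^{-1}\int_0^\infty(1-t_a)a^{-1/2}da$, Minkowski's inequality gives $\mathcal E_P(\sqrt{1\pm x_j})\le m^{d-1}$. The increasing function

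$$\tau(t)=\sqrt{1+t}-\sqrt{1-t}+\frac h{h+1-t}-\frac h{h+1+t}$$

therefore satisfies $\mathcal E_P(\tau(x_j))\le9m^{d-1}$. The hypothesis gives $|f(x)-f(y)|\le2\sum_j|\tau(x_j)-\tau(y_j)|$. Now apply (2). ∎

We apply the lemma to $pg^0=F\gamma\prod_jm/L_m(x_j,x_j)$. Let $\phi=L_m(t,\cdot)$. Integrate the derivatives of $\phi(y)^2$ and $(y-t)\phi(y)^2$ over $[-1,1]$, and use the reproducing property. This gives

$$\frac d{dt}L_m(t,t)=\phi(1)^2-\phi(-1)^2,\qquad(1-t)\phi(1)^2+(1+t)\phi(-1)^2=L_m(t,t).$$

Also $\phi(\pm1)^2\le m^2L_m(t,t)$ by Cauchy–Schwarz. With $\delta=1-|t|$, we get

$$\Big|\frac d{dt}\frac m{L_m(t,t)}\Big|\le C\omega(t)\min(1/\delta,m^2)\le C\delta^{-1/2}.$$

Lemma S3 now yields

$$\mathcal E_P(g^0)\le Cp^{-1-1/d}.\tag{S13}$$

### S3.4 Returning to the saturated kernel

Let $P'$ discretize $\sqrt u\,\Pi$. Write $\pi_i'$ for its diagonal and $g_i'=F_i/(N\pi_i')$. We work on the event (S2).

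By Lemma S3, $w=\sqrt{u\gamma}$ satisfies $\mathcal E_P(w)\le Cm^{d-1}$. Lemma S1 compares $P$ with the discretization of $\sqrt u\,\mathcal P_m$. Enlarging $\mathcal P_m$ to $\Pi$ adds a projection of rank $O(m^{d-1})$. Hence

$$\pi_i'\ge\pi_i/C,\qquad\|P-P'\|^2\le Cp^{1-1/d}.$$

Let $J=\{i:\pi_i<\rho_i/2\}$. Outside $J$, both $N\pi_i$ and $N\pi_i'$ are at least $cp$. The $i$th row of $g'P'-gP$ has squared norm

$$\frac{F_i^2}{N^2}\Big|\frac{P'e_i}{\pi_i'}-\frac{Pe_i}{\pi_i}\Big|^2=\frac{F_i^2\,|(P-P')e_i|^2}{N^2\pi_i\pi_i'}.$$

We use the right side for $i\notin J$ and the left side for $i\in J$. Splitting $g=g1_{J^c}+g1_J$ in the second term below, we obtain

$$\|g'P'-gP\|^2+\|(P-P')gP\|^2\le\frac C{p^2}\|P-P'\|^2+C\sum_{i\in J}\frac1{N^2\pi_i}\le Cp^{-1-1/d}+o_P(1/N),$$

by the second assertion of Proposition S2. Moreover

$$(I-P')g'P'-(I-P)gP=(I-P')(g'P'-gP)+(P-P')gP.$$

So $\mathcal E_{P'}(g')^{1/2}$ and $\mathcal E_P(g)^{1/2}$ differ by at most $Cp^{-1/2-1/(2d)}+o_P(N^{-1/2})$. Combining this with (S12) and (S13) proves the expansion in Theorem 1. The other assertions follow from it, passing to a subsequence for the "only if" part. ∎

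## S4 Proof of Theorem 2

Let $\bar u=q/\bar\gamma$, let $P$ discretize $\sqrt{\bar u}\,\Pi$, and put $g_i=F_i/(N\pi_i)$. Let $P'$ and $g'$ be the same objects for $u$. Write $[\,\cdot\,]$ for clipping to the interval $[-C_1/p,C_1/p]$, with $C_1$ chosen below.

**Step 1: removing the randomness of $u$.** By (S1), (5) and Lemma S1, with probability tending to one we have $\pi_i'\asymp\pi_i$ and $\|P-P'\|^2\le Cp^{1-1/d}$. Since $g_i'=g_i\pi_i/\pi_i'$,

$$\sum_i\pi_i\big([g_i']-[g_i]\big)^2\le\frac C{p^2}\sum_i\big(\sqrt{\pi_i}-\sqrt{\pi_i'}\big)^2\le\frac C{p^2}\|P-P'\|^2.$$

Clipping does not increase $\mathcal E_{P'}$. Also $|\mathcal E_{P'}(a)^{1/2}-\mathcal E_P(a)^{1/2}|\le2\|a\|_\infty\|P-P'\|$ for every vector $a$. Therefore

$$\mathcal E_{P'}(g')^{1/2}\ge\mathcal E_P([g])^{1/2}-Cp^{-1/2-1/(2d)}.$$

The last term is $o(N^{-1/2})$, so it suffices to bound $\mathcal E_P([g])$ from below.

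**Step 2: conditioning outside a box.** Choose a closed box $B$ in the interior of $\mathcal D$ on which $F$ does not vanish. Let $B'$ be the concentric box of half the size. Condition on which data points lie in $B$, and on the positions of all the others. We may assume that at least $N\gamma(B)/2$ points lie in $B$.

Let $\mu$ be the conditional mean of $\hat\gamma_N$. It has density $\asymp1$ on $B$ and is atomic elsewhere. Let $K$ now be the kernel of $\sqrt{\bar u}\,\Pi$ in $L^2(\mu)$, and define $\kappa,\rho,\xi,\Delta_i,\Delta$ as in Appendix S2.

On $B$, $\kappa$ is at most a constant times the diagonal of the Legendre kernel of $\mathcal P_{m+1}$ on $B$. For points outside $B$ we have $\rho_i\le1$ and $\mathbb E\xi_i=0$. So (S3) still holds, and the computations in (S4) and Section S3.1 give

$$\mathbb E\Delta\le\int_B\kappa\min(1,\rho)\,d\mu\le Cp(\log\lambda)^d/\lambda.\tag{S14}$$

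On $B'$ we have $\kappa\asymp p$. For the lower bound at $x\in B'$, take an odd $n\asymp m$ with $dn\le m$. Let $\psi(t)=T_n(t)/(nt)$, where $T_n$ is the Chebyshev polynomial. Then $|\psi(0)|=1$ and $|\psi(t)|\le\min(1,1/(n|t|))$ on $[-1,1]$. The polynomial $y\mapsto\prod_j\psi((y_j-x_j)/2)^d$ lies in $\mathcal P_m$, has modulus one at $x$, and has squared norm $O(1/p)$ in $L^2(\mu)$.

For $z\in B'$, the polynomial $K(\cdot,z)/\sqrt{\bar u}$ is $O(p)$ on a fixed neighbourhood of $B'$. By Bernstein's inequality for polynomials, $K/p$ is $Cm$-Lipschitz on $B'\times B'$. The same then holds for $f_z(x):=F(x)K(x,z)^2/\kappa(x)^2$.

**Step 3: finding sensitive pairs.** Place $\asymp p$ disjoint cubes of side $C_0/m$ in $B'$, with $C_0$ large. Let $z_0$ be the centre of one of them. We have $f_{z_0}(z_0)=F(z_0)$ and $\int_{B'}|f_{z_0}(x)|dx\le C/p$. So $|f_{z_0}|\le|F(z_0)|/2$ at some point of the concentric half cube.

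Join $z_0$ to that point in a bounded number of steps, each so short that $K\ge cp$ between consecutive points. On one of these steps, $f_{z_0}$ changes by at least $c$. By the Lipschitz bounds, the cube contains three cubes $X,Y,Z$ of side $c/m$ such that

$$K(x,y)\ge cp,\qquad|f_z(x)-f_z(y)|\ge c\qquad\text{for }(x,y,z)\in X\times Y\times Z.\tag{S15}$$

Let $\mathcal N$ be the set of pairs $(i,j)$ with $(z_i,z_j)$ in one of these sets $X\times Y$. Each $X$ and each $Y$ contains a binomial number of points with mean $\asymp\lambda$. Hence $\mathbb E|\mathcal N|\le Cp\lambda^2$, and $|\mathcal N|\ge cp\lambda^2$ with probability tending to one. If $n_i$ counts the pairs containing $i$, then $\mathbb E\sum_in_i^2\le CN\lambda^2$.

**Step 4: most pairs contribute.** Fix $\delta>0$. We discard three kinds of pairs.

First, discard the pairs with $P_{ij}<K(z_i,z_j)/(2N)$. By (S14) and (S15), there are at most $C\lambda^2\Delta=o_P(p\lambda^2)$ of them.

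Second, discard the pairs containing an index with $\Delta_i/\rho_i>\lambda^{-3/4}$. By (S14), there are $o_P(N)$ such indices with $z_i\in B'$. By Cauchy–Schwarz, they lie in $o_P(p\lambda^2)$ pairs. For the remaining indices, (S3) gives $\pi_i\ge\rho_i/2$, so that $[g_i]=g_i$ if $C_1$ is large. It also gives

$$g_i=\frac1N\sum_lf_{z_l}(z_i)+O(\lambda^{-3/4}/p).$$

Third, discard the pairs with $\big|\sum_l\big(f_{z_l}(z_i)-f_{z_l}(z_j)\big)\big|\le\delta\sqrt\lambda$. Given $z_i$ and $z_j$, this sum is a constant plus $n\asymp N$ i.i.d. terms $\zeta_l$. Write $Q(\zeta,t)=\sup_a\mathbb P(\zeta\in[a,a+t])$. The Kolmogorov–Rogozin inequality [19] states that, for $t\ge t_0>0$,

$$Q(\zeta_1+\dots+\zeta_n,t)\le\frac{Ct}{t_0\sqrt{n\,(1-Q(\zeta_1,t_0))}}.$$

By (S15), $|\zeta_1|\ge c$ with probability at least $c'/p$. Since $\mathbb E|\zeta_1|\le C/p$, we also have $|\zeta_1|\le c/2$ with probability at least $1/2$. Thus $1-Q(\zeta_1,c/4)\ge c'/p$. For large $N$, each pair is therefore of the third kind with probability at most $C\delta$.

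By Markov's inequality, with probability at least $1-C\delta-o(1)$, at least $cp\lambda^2$ pairs remain. Each of them has $P_{ij}\ge c/\lambda$ and $|[g_i]-[g_j]|\ge\delta/(2p\sqrt\lambda)$. By (2),

$$\mathcal E_P([g])\ge c\,p\lambda^2\cdot\frac1{\lambda^2}\cdot\frac{\delta^2}{p^2\lambda}=\frac{c\,\delta^2}N.$$

All bounds are uniform in the conditioning. Taking $\delta$ small proves the theorem. ∎

## References

1. R. Bardenet, S. Ghosh, M. Lin. Determinantal point processes based on orthogonal polynomials for sampling minibatches in SGD. NeurIPS 2021; arXiv:2112.06007.
2. F. Bach, E. Moulines. Non-asymptotic analysis of stochastic approximation algorithms for machine learning. NeurIPS 2011.
3. C. Zhang, H. Kjellström, S. Mandt. Determinantal point processes for mini-batch diversification. UAI 2017.
4. R. Bardenet, A. Hardy. Monte Carlo with determinantal point processes. *Ann. Appl. Probab.* 30 (2020).
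5. N. Tremblay, S. Barthelmé, P.-O. Amblard. Determinantal point processes for coresets. *J. Mach. Learn. Res.* 20 (2019).
6. R. Bardenet, S. Ghosh, H. Simon-Onfroy, H.-S. Tran. Small coresets via negative dependence: DPPs, linear statistics, and concentration. NeurIPS 2024.
7. H. Jaquard, N. Keriven. Statistical consistency of discrete-to-continuous limits of determinantal point processes. arXiv:2603.01670.
8. H.-S. Tran, P. Gupta, R. Bardenet, S. Ghosh. State-of-art minibatches via novel DPP kernels: discretization, wavelets, and rough objectives. arXiv:2605.13127.
9. A. Cohen, M. Davenport, D. Leviatan. On the stability and accuracy of least squares approximations. *Found. Comput. Math.* 13 (2013).
10. E. A. Rakhmanov. Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. *Sb. Math.* 187 (1996).
11. D. S. Lubinsky. A new approach to universality limits involving orthogonal polynomials. *Ann. of Math.* 170 (2009).
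12. M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. ITCS 2015.
13. G. G. Lorentz. Approximation by incomplete polynomials (problems and results). In *Padé and Rational Approximation*, Academic Press, 1977.
14. J. B. Hough, M. Krishnapur, Y. Peres, B. Virág. Determinantal processes and independence. *Probab. Surv.* 3 (2006).
15. J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* 65 (2002).
16. F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.* 134 (1998).
17. G. Szegő. *Orthogonal Polynomials*, 4th ed. Amer. Math. Soc., 1975.
18. P. Nevai. *Orthogonal Polynomials*. Mem. Amer. Math. Soc. 213, 1979.
19. V. V. Petrov. *Sums of Independent Random Variables*, Chapter III. Springer, 1975.
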